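# The Sample Cost of Learning a Sensor DAG One Node at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much training data it costs to learn a sensor acquisition system by reduction to cost-sensitive learning. Wang, Trapeznikov and Saligrama arrange sensor subsets in a directed acyclic graph (DAG) and train one node at a time, which loses nothing in the limit. We show that at finite sample sizes the loss is governed by the number of *paths* in the DAG. Suppose each node's hypothesis class contains its Bayes rule. On the DAG of all subsets of $M$ sensors, the sample size sufficient for joint empirical risk minimization scales as $2^M$. For node-by-node training it scales as $(M!)^2$, up to a polynomial in $M$. The lower bound holds for every learner that accesses the classes through single-node optimization, unless it makes exponentially many calls. We prove such a bound for every sensor DAG, and on some DAGs the gap is exponential in the number of nodes. No complexity assumption is used.

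## 1 Introduction

A classifier that pays for its measurements must decide, example by example, which sensor to read next and when to stop. Wang, Trapeznikov and Saligrama [13] place these decisions at the nodes of a DAG of sensor subsets. Different acquisition orders that lead to the same subset share a node, so $M$ sensors need $2^M$ decision rules, although there are $M!$ orders. Since joint training is a coupled problem, their Graph Reduce algorithm solves one cost-sensitive learning (CSL) problem per node, from the leaves to the root, each on the whole training set. Their guarantee is asymptotic.

We ask how much data this decoupling costs, and whether a better reduction to CSL could avoid the cost. The answer is that merging acquisition orders makes the model smaller, but a learner that trains one node at a time still pays for every order.

First, we bound the risk of Graph Reduce when each node has a class of $N$ rules containing its Bayes rule. On the exhaustive DAG, the expected excess cost from $n$ examples is at most $9\,M!\sqrt{\ln N/n}$. Joint training achieves $\sqrt{2^{M+1}\ln N/n}$.

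Next, we prove our main result: the number of paths cannot be removed from the bound, on any sensor DAG, by any reduction. The learner may reweight or invent examples, choose its own objectives, revisit nodes, and output a policy outside the classes. On the exhaustive DAG, Graph Reduce is therefore optimal among reductions up to a polynomial in $M$, and all reductions are superpolynomially worse than joint training.

**Related Work:** Sample bounds for tabular acquisition policies with a hard budget are given by Greiner et al. [4] and Rezvan et al. [8]. Trapeznikov and Saligrama [12] train cascades by alternating optimization.

Graph Reduce is a full-information form of policy search by dynamic programming (PSDP) [1]. Related backward procedures are analyzed for treatment regimes in [14, 10]. Our upper bound is the usual recursion for such procedures, carried out on a graph.

The closest work is by Krishnamurthy, Li and Sekhari [6]. They show that when only the optimal policy is known to lie in the class, PSDP with a worst-case approximate oracle can amplify errors exponentially in the horizon. That bound concerns one algorithm, and its instances are easy for other methods. Li [7] proves information-theoretic lower bounds for realizable policy learning from trajectories with resets. Golowich, Moitra and Rohatgi [3] and Rohatgi and Foster [9] separate reinforcement learning from regression oracles in problems that require exploration. Our setting has neither exploration nor partial feedback. Each example reveals the cost of every policy, and the problem is statistically easy. The lower bound nevertheless covers all reductions, and it identifies the amplification graph by graph.

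Three devices in the proof are borrowed: hiding a latent state behind a random decoder [11, 6], planting a hypothesis among random ones to defeat an optimization oracle (compare [5]), and additive secret sharing. The new ingredient is the distribution of Section 3.1. In it, all Bayes decisions but one are individually independent of the label, and a faint signal at the remaining node is multiplied by the number of paths to that node.

## 2 Learning a Sensor DAG Node by Node

Consider three sensors, and suppose the rule learned at $\{1,2\}$ is slightly wrong. This distorts the training costs at both $\{1\}$ and $\{2\}$. Each of these nodes may then select a wrong rule of its own, and the two rules may fail on different examples. The root inherits both failures, so the original error counts twice, once per path. We now make this precise.

### 2.1 Problem Formulation

An example $(x,y)\sim\mathcal D$ consists of $M$ sensor values and a label. For simplicity, sensors take finitely many values. We write $x_v$ for the values of the sensors in a set $v$. Sensor prices are nonnegative and sum to at most $1$, and $c(v)$ is the price of $v$.

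A *sensor DAG* is a family of $K$ sensor subsets that includes the root $\emptyset$. It has an edge $u\to w$ when $u\subsetneq w$ and no member lies strictly between them. Thus $w$ is reachable from $u$ exactly when $u\subseteq w$. Nodes without children are *leaves*, and the others are *decision nodes*. The *exhaustive* DAG contains all $2^M$ subsets. Define

$$P_v=\#\{\text{paths from }\emptyset\text{ to }v\},\qquad P=\max_{v\text{ a decision node}}P_v .$$

As in [13], a classifier $f_v$ is given at each node, and stopping at $v$ costs $\mathbf 1\{f_v(x_v)\ne y\}+c(v)$. A *rule* at $v$ maps $x_v$ to a child of $v$ or to "stop". A *policy* $\pi$ has one rule per node. Let $R_v(\pi)\in[0,2]$ be the cost at the node where $\pi$ stops when started from $v$, and let $\mathcal L(\pi)=\mathbb E R_\emptyset(\pi)$.

A policy $\pi^*$ is *Bayes* if

$$\mathbb E[R_v(\pi^*)\mid x_v]\le \mathbb E[R_v(\pi)\mid x_v]\quad\text{for all }v\text{ and }\pi. \tag{1}$$

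One exists by backward induction. The *excess cost* of $\pi$ is $\mathcal L(\pi)-\mathcal L(\pi^*)$.

Each node has a class $\Pi_v$ of at most $N$ rules, and $\Pi=\prod_v\Pi_v$. An instance is *realizable* if $\Pi$ contains a Bayes policy. The learner receives $n$ independent, fully observed examples, and $\hat{\mathbb E}$ denotes their average.

### 2.2 Learning Policies by Reduction

*Joint ERM* minimizes $\hat{\mathbb E}R_\emptyset(\pi)$ over $\Pi$. *Graph Reduce*, with an exact CSL solver, visits children before parents. At $v$ it selects the rule in $\Pi_v$ that minimizes $\hat{\mathbb E}R_v$, keeping the rules already selected.

A *$T$-call reduction* is any randomized learner that knows the DAG, prices, classifiers and sample, and that accesses the classes through at most $T$ adaptive calls of the following kind:

> The learner names a node $v$ and a total order on all possible rules at $v$. It receives, in full, the first member of $\Pi_v$ in that order.

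Minimizing any objective over $\Pi_v$, with a fixed way of breaking ties, is one call. The learner's other computation is unlimited, and it may output any policy. Graph Reduce is a $K$-call reduction. Alternating minimization and boosting are also reductions when each step optimizes over one class.

Let $K_v$ be the number of decision nodes that contain $v$, including $v$ itself.

**Lemma 2.1.** *Both $\max_{\pi\in\Pi}(\mathbb E-\hat{\mathbb E})R_v(\pi)$ and $\max_{\pi\in\Pi}(\hat{\mathbb E}-\mathbb E)R_v(\pi)$ have expectation at most $\sqrt{2K_v\ln N/n}$. On realizable instances, joint ERM has expected excess cost at most $\sqrt{2K\ln N/n}$.*

*Proof.* There are at most $N^{K_v}$ functions $R_v(\pi)$. By Hoeffding's lemma each deviation is subgaussian with variance proxy $1/n$, and the standard maximal inequality gives the first claim. The excess cost of joint ERM is at most $\max_\pi(\mathbb E-\hat{\mathbb E})R_\emptyset(\pi)+(\hat{\mathbb E}-\mathbb E)R_\emptyset(\pi^*)$, and the last term has mean zero. ∎

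### 2.3 Analysis

**Theorem 2.2.** *On every realizable instance, the expected excess cost of Graph Reduce is at most*

$$\sum_{v\text{ a decision node}}P_v\sqrt{\frac{8K_v\ln N}{n}}\ \le\ PK^{3/2}\sqrt{\frac{8\ln N}{n}}.$$

*Proof.* Let $\hat\pi$ be the output, and let $\Delta_v=\mathbb ER_v(\hat\pi)-\mathbb ER_v(\pi^*)$, with expectations over a fresh example. At leaves $\Delta_v=0$. At a decision node $v$, let $\pi'\in\Pi$ be $\hat\pi$ with its rule at $v$ replaced by $\pi_v^*$. Then $\hat{\mathbb E}R_v(\hat\pi)\le\hat{\mathbb E}R_v(\pi')$. Hence $\mathbb ER_v(\hat\pi)-\mathbb ER_v(\pi')\le\xi_v$, where $\xi_v$ is the sum of the two maxima in Lemma 2.1. Moreover,

$$\mathbb ER_v(\pi')-\mathbb ER_v(\pi^*)=\sum_{w:\,v\to w}\mathbb E\big[\mathbf 1\{\pi^*_v(x_v)=w\}\,(R_w(\hat\pi)-R_w(\pi^*))\big]\le\sum_{w:\,v\to w}\Delta_w .$$

The inequality holds because the indicator is a function of $x_w$, and by (1) the difference has nonnegative mean given $x_w$. So $\Delta_v\le\xi_v+\sum_{v\to w}\Delta_w$, which unrolls to $\Delta_\emptyset\le\sum_vP_v\xi_v$. Now take expectations over the sample. ∎

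## 3 A Lower Bound for Every Reduction

Dropping the indicator in the last proof looks wasteful, since each example follows only one path. We show that no reduction can recover this loss.

One auxiliary parameter controls the number of labels we use. Let $\ell$ be the least number of colors in a coloring of the nodes such that:

1. nodes of the same color have the same cardinality;
2. for each edge $u\to w$, the only node that contains $u$ and has the color of $w$ is $w$;
3. distinct parents of a node have distinct colors.

Clearly $\ell\le K$, and all in-degrees and out-degrees are at most $\ell$. On the exhaustive DAG, the coloring $v\mapsto(|v|,\sum_{i\in v}i \bmod M)$ gives $\ell\le M(M+1)$.

**Theorem 3.1.** *Fix a sensor DAG with $P\ge2$. Let $T\ge1$, $N>64KT$ and $d=\ln\frac{N}{64KT}$. For every $n\geq 1$ and every $T$-call reduction there is a realizable instance, with equal sensor prices and at most $\ell+4$ labels, on which the excess cost is at least*

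$$10^{-6}\min\left\{\frac1{M^3\ell^2},\ \frac{P}{\ell^{5/2}}\sqrt{\frac dn}\right\}$$

*with probability at least $3/4$.*

Some restriction on $T$ is necessary, since $KN$ calls suffice to list all the classes and run joint ERM.

The proof has two steps. We first construct a latent problem whose optimal decisions are valuable together, although each one alone says almost nothing about the label. We then hide each optimal rule among random rules from which the oracle cannot distinguish it.

### 3.1 Constructing the Latent Problem

The idea is as follows. Stopping at a node $w$ is unusually good on one rare event and unusually bad on another. A parent of $w$ moves to $w$ on both, so its decision is uninformative. The optimal policy still profits, because on the bad event it moves on from $w$. One bad event can cancel a separate good event for *every* parent of $w$. This is why the gains add up over paths.

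**Three special nodes.** Choose an inclusion-maximal decision node $q$ with $P_q=P$. Since $P_v$ does not decrease along edges, all children of $q$ are leaves. Let $t$ be a child of $q$ of least cardinality. Let $r$ be a child of the root that lies on at least $P/\ell$ of the paths to $q$. As $P\ge2$, we have $\emptyset\subsetneq r\subsetneq q\subsetneq t$, so $\ell\ge4$.

Give $r,q,t$ three new colors, and call the colors in use $1,\dots,L$. Conditions 1–3 still hold, and $\ell\le L\le\ell+3\le2\ell$. For a vector in $\mathbb R^L$, the subscript $v$ refers to the color of $v$, and $\mathbf e_v$ is the corresponding unit vector.

Define $\psi\in[0,M]^L$ by $\psi_v=|v|$, except that $\psi_r=0$ and $\psi_q=\psi_t=|t|-\frac12$. Along every edge other than $\emptyset\to r$ and $q\to t$, the value of $\psi$ increases by at least $\frac12$. Hence

$$\psi_{v'}\ge\psi_v+\tfrac12\quad\text{whenever }\emptyset\ne v\subsetneq v'\text{ and }(v,v')\ne(q,t). \tag{2}$$

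**Weights.** Set

$$\lambda=1+\frac1M,\qquad g=4M^2,\qquad c=\frac1{16gL},\qquad p=\min\left\{\frac1{384M^3P},\ \sqrt{\frac d{nL}}\right\}.$$

Call an edge $u\to w$ *active* if $r\subseteq u$ and $w\subseteq q$. Define

$$p_q=p,\qquad \lambda p_u=\sum_{w:\,u\to w\text{ active}}p_w\quad(r\subseteq u\subsetneq q). \tag{3}$$

Let $W_u$ count the paths from $u$ to $q$. Paths have at most $M$ edges and $\lambda^M<3$, so $pW_u/3\le p_u\le pW_u$. In particular,

$$p_r\ge \frac{pP}{3L}. \tag{4}$$

**Types.** Each example has a latent type $\omega$ and an independent uniform sign $\kappa$. For every active edge $u\to w$ there are two types, $A_{uw}$ and $B_{uw}$, each of probability $p_w$. A default type takes the remaining probability.

An active edge $u\to w$ lies on at least $W_w$ paths from $r$ to $q$. The non-default types therefore have total probability

$$\eta\le2p\sum_{u\to w\text{ active}}W_w\le2pMP\le\frac1{48g}.$$

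Put $a_u=g\mathbf e_u-\psi$ for $r\subseteq u\subsetneq q$, and $a_q=g\kappa(\mathbf e_q-\mathbf e_t)$. Define a random vector $m$ by

$$m=a_u\ \text{ on }A_{uw},\qquad m=-a_u-\lambda a_w\ \text{ on }B_{uw}.$$

On the default type, $m$ is the constant vector that makes $\mathbb Em=0$. Since $\|a_u\|_\infty\le g$, we have

$$\|m\|_\infty\le3g,\qquad \mathbb E\big[\|m\|_\infty\mid\kappa\big]\le6g\eta\le\tfrac18. \tag{5}$$

**Labels and costs.** Every sensor has price $c$, and $f_v$ always predicts the color of $v$. Write $n_j$ for the cardinality of the nodes of color $j$, and let

$$\Pr(y=j\mid\omega,\kappa)=\frac1{2L}-c\,(\psi_j-n_j+m_j),\qquad j=1,\dots,L. \tag{6}$$

By (5) these numbers lie in $[\frac1{4L},\frac3{4L}]$. Label $0$ takes the remaining probability. Given $(\omega,\kappa)$, the expected cost of stopping at $v$ is

$$\beta+c\,(\psi_v+m_v),\qquad\text{where }\beta=1-\frac1{2L}. \tag{7}$$

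We call $\psi_v+m_v$ the *score* of $v$.

**Views.** Nodes have the following information.

- Type $A_{uw}$ is seen by the nodes that contain $u$, and by those that contain some $s$ with $s\to u$ active.
- Type $B_{uw}$ is seen by the nodes that contain $u$.
- The default type is seen by no node.
- The sign $\kappa$ is seen by the nodes that contain $q$.

The *view* $o_v$ is the pair $(\omega,\kappa)$ with unseen entries replaced by a blank. If $v\subseteq v'$, then $o_v$ is a function of $o_{v'}$. The view of the root is constant.

**The policy $h$.** On types $A_{uw}$ and $B_{uw}$, node $u$ moves to $w$. On $A_{uw}$, in addition, every $s$ with $s\to u$ active moves to $u$. Node $q$ stops if $\kappa=1$ and moves to $t$ if $\kappa=-1$. In all other cases a non-root node stops. The root takes its best constant action given these rules. Each action $h_v$ is a function of $o_v$.

**Lemma 3.2.** *For every node $v$ and every value of $o_v$, the policy $h$ started at $v$ minimizes the conditional expected score among policies whose rules are functions of the views.*

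*Proof.* Leaves have nothing to decide, and the claim at the root follows from the claim elsewhere. Let $v\ne\emptyset$ be a decision node.

*Case 1: $v$ does not see the type.* This event is independent of $\kappa$ and has probability at least $\frac12$. So $\mathbb E[\|m\|_\infty\mid o_v]\le\frac14$ by (5), and stopping has expected score at most $\psi_v+\frac14$. If $v\ne q$, then by (2) a policy that moves has expected score at least $\psi_v+\frac14$. Stopping is therefore optimal.

If $v=q$, the same comparison applies to all children except $t$. Also $m_q=m_t$ on every type other than the types $B_{uq}$, which $q$ would see. So stopping and moving to $t$ are both optimal.

*Case 2: $v$ sees $A_{uw}$.* The score vector is $g\mathbf e_u\ge0$. By conditions 1 and 2, no node that sees the type has the color of $u$, except $u$ itself. The walk of $h$ stays among these nodes and does not stop at $u$. It attains the minimum score, $0$.

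*Case 3: $v$ sees $B_{uw}$ with $w\ne q$.* The score vector is

$$(2+\lambda)\psi-g\mathbf e_u-\lambda g\mathbf e_w.$$

Among the nodes containing $u$, the colors of $u$ and $w$ occur only at $u$ and $w$. Since $(\lambda-1)g=4M\ge(2+\lambda)M$, the score of $w$ is at most that of $u$. By (2), all other nodes containing $u$ have a larger score than $u$. So $h$ is optimal from $u$.

If $v\supsetneq u$, then neither $u$ nor $w$ strictly contains $v$, because $u\to w$ is an edge. Stopping is then optimal by (2). If $v=q$, moving to $t$ gives the same score.

*Case 4: $v$ sees $B_{uq}$.* The score vector is

$$2\psi-g\mathbf e_u-\lambda g\kappa(\mathbf e_q-\mathbf e_t).$$

From $u$ or $q$, the policy $h$ attains $2\psi_q-\lambda g\le2\psi_u-g$, the least score among nodes containing $u$. From any other decision node $v\supsetneq u$, node $q$ is unreachable. Since $q$ is the only decision node that sees $\kappa$, the endpoint $v'$ of any policy started at $v$ does not depend on $\kappa$. Its expected score is $2\psi_{v'}\ge2\psi_v$, so stopping is optimal. ∎

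**Lemma 3.3.** *For $v\ne q$ we have $\mathbb E[m\mid h_v]=0$, and $h_v$ is independent of $y$. The $\chi^2$-divergence of the law of $(h_q,y)$ from the product of its marginals is at most $d/n$.*

*Proof.* Let $u\to w$ be active with $w\ne q$. The event $h_u=w$ consists of $A_{uw}$, $B_{uw}$, and the types $A_{ww'}$ for active edges $w\to w'$. By (3) the last group has probability $\lambda p_w$. Thus

$$\mathbb E\big[m\,\mathbf 1\{h_u=w\}\big]=p_wa_u+p_w(-a_u-\lambda a_w)+\lambda p_wa_w=0.$$

If $w=q$, the last term is absent and $a_q$ averages to zero over $\kappa$, so the result is again $0$. Since $\mathbb Em=0$, the same holds on the event that $u$ stops. All remaining nodes other than $q$ have constant actions. The conditional law (6) is affine in $m$, so independence follows.

The action $h_q$ carries the same information as $\kappa$. If $D\le L$ active edges enter $q$, then

$$\mathbb E[m\mid\kappa]=-\lambda gDp\,\kappa(\mathbf e_q-\mathbf e_t).$$

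Conditioning on $\kappa$ thus changes two label probabilities, each by $c\lambda gDp\le p/8$. Both probabilities are at least $1/(4L)$. The divergence is at most $2(p/8)^2\cdot4L\le Lp^2\le d/n$. ∎

**Lemma 3.4.** *The expected cost of $h$ is at most $\beta-\gamma$, where $\gamma=pP/(48L^2)$.*

*Proof.* The root may move to $r$, so it suffices to bound the expected score from $r$. The event that $r$ stops contributes $0$, by Lemma 3.3 and $\psi_r=0$. When $r$ moves on an $A$ type, the final score is $0$ by Case 2. On a type $B_{rw}$, the final score is at most the score of $r$, which is $-g$. These types have total probability $\lambda p_r$. By (4) and (7), the cost is at most $\beta-cg\,pP/(3L)=\beta-\gamma$. ∎

### 3.2 Hiding the Bayes Rules

*Proof of Theorem 3.1.* We draw an instance at random. It depends on an integer $Q$, and $o(1)$ denotes a quantity that tends to $0$ as $Q\to\infty$, uniformly over learners.

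**The instance.** For each $v\ne\emptyset$, independently draw a table $\phi_v$ indexed by $\mathbb Z_Q$, whose entries are independent copies of $o_v$. With probability $1-o(1)$ every possible view occurs in its table, and we then call the instance *valid*. On invalid instances define the data distribution arbitrarily.

To generate an example from $\mathcal D_\phi$, draw $(\omega,\kappa,y)$ as in Section 3.1. Independently for each $v\ne\emptyset$, draw $z_v$ uniformly from $\phi_v^{-1}(o_v)$. Split $z_v$ into $|v|$ uniformly random summands modulo $Q$, and give one to each sensor in $v$. A sensor reports all the summands it holds.

The *planted rule* at $v$ is $\theta_v(z_v)=h_v(\phi_v(z_v))$. Independently of everything else, draw $N-1$ *decoys* at $v$. Each is a function of $z_v$ whose entries are independent copies of $h_v$. Let $\Pi_v$ consist of $\theta_v$ and the decoys. The class at the root is $\{h_\emptyset\}$, which does not depend on the tables.

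**Valid instances are realizable.** The vector $x_v$ determines $z_s$ for all nonempty nodes $s\subseteq v$. Its summands for other nodes are incomplete sets of shares, so they are independent uniform noise. Hence $x_v$ determines $o_v$, and given $o_v$ it is independent of $(\omega,\kappa,y)$.

We prove (1) for $h$ by induction from the leaves. If a policy $\pi$ moves to $w$ on $x_v$, then

$$\mathbb E[R_w(\pi)\mid x_v]\ge\mathbb E[R_w(h)\mid x_v]=\mathbb E[R_w(h)\mid o_v]\ge\mathbb E[R_v(h)\mid o_v]=\mathbb E[R_v(h)\mid x_v].$$

The first inequality is the induction hypothesis, and the second is Lemma 3.2. If $\pi$ stops, the last three steps apply to the stopping cost. So the planted rules form a Bayes policy, of cost at most $\beta-\gamma$.

**An ideal experiment.** Consider the training sample $S$ and two further examples, $k=n+2$ in all. In the ideal experiment we first draw $k$ independent triples $(\omega_i,\kappa_i,y_i)$. Independently, for each $v$, we draw distinct uniform indices $z_{v,1},\dots,z_{v,k}$. We set $\phi_v(z_{v,i})=o_{v,i}$ and fill the other entries independently. Summands and decoys are drawn as before.

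On valid outcomes of the ideal experiment, the ratio of real to ideal probability is

$$\prod_{v\ne\emptyset}\ \prod_{i=1}^k\frac{(Q-i+1)\Pr(o_v=o_{v,i})}{|\phi_v^{-1}(o_{v,i})|}.$$

This tends to $1$ in probability by the law of large numbers. The two experiments are therefore within $o(1)$ in total variation. The ideal one has the following properties.

**(a)** The $k$ examples are within $o(1)$ in total variation of $k$ independent draws from a law $\mathcal D_0$. Under $\mathcal D_0$ the $z_v$ are independent and uniform, and $y$ is independent of $x$ with its original marginal.

**(b)** For $v\ne q$, the table $\theta_v$ is independent of $S$ and has the law of a decoy. The pair $(S,\theta_q)$ has a density with respect to the law in which $\theta_q$ is an independent decoy, and under that law the density has second moment at most $(1+d/n)^n\le e^d$.

Property (a) holds because independent uniform indices are distinct with probability $1-o(1)$. For (b), condition on $S$. The entries of $\theta_v$ are independent, the entry at $z_{v,i}$ has the law of $h_v$ given $y=y_i$ for $i\le n$, and the others have the law of $h_v$. Now apply Lemma 3.3.

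**The oracle rarely reveals a planted rule.** Define the *blind run* by executing the learner with the same sample and random bits, but with only the decoys in each non-root class. Let $\pi^0$ be its output. Let $E_v$ be the event that adding $\theta_v$ would change the answer to some call of the blind run. If no $E_v$ occurs, the true run also outputs $\pi^0$.

To bound $\Pr(E_v)$, consider a third run in which only $\theta_v$ is restored. It agrees with the blind run until the first changed answer. So on $E_v$, this run receives $\theta_v$, and $\theta_v$ differs from every decoy at $v$.

Suppose $\theta_v$ is an independent decoy. Then the $N$ tables at $v$ are exchangeable given the run's other inputs, and the run depends only on the set they form. At most $T$ tables are both received and unique in the list. Hence $\Pr(E_v)\le T/N$.

By (b), this bound applies in the ideal experiment for $v\ne q$. For $q$, the Cauchy–Schwarz inequality gives $\Pr(E_q)\le\sqrt{e^dT/N}$. In the real experiment, therefore,

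$$\Pr\Big(\bigcup_vE_v\Big)\le\frac{KT}N+\sqrt{\frac{e^dT}N}+o(1)\le\frac1{64}+\frac18+o(1). \tag{8}$$

**The blind run gains nothing.** Write $\mathcal L_\phi$ and $\mathcal L_0$ for cost under $\mathcal D_\phi$ and $\mathcal D_0$. By (7), $\mathbb Em=0$ and $\psi\ge0$, every policy has $\mathcal L_0\ge\beta$. Given the tables and $\pi^0$, the two extra examples are independent draws from $\mathcal D_\phi$. Thus

$$\mathbb E\big(\mathcal L_\phi(\pi^0)-\mathcal L_0(\pi^0)\big)^2=\mathbb E\prod_{i=n+1}^{n+2}\big(R_\emptyset(\pi^0)(x_i,y_i)-\mathcal L_0(\pi^0)\big).$$

The integrand is bounded and depends only on the $k$ examples, the decoys and the learner's random bits. Its mean would be zero if the examples were independent draws from $\mathcal D_0$. By (a) the mean is $o(1)$, so $\mathcal L_\phi(\pi^0)\ge\beta-\gamma/2$ with probability $1-o(1)$.

Combine this with (8). With probability at least $55/64-o(1)$, the instance is valid and the learner's excess cost is at least $\gamma/2=pP/(96L^2)$. For large $Q$, averaging gives a fixed valid instance on which this happens with probability at least $3/4$. Substituting $p$ and $L\le2\ell$ proves the theorem. ∎

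## 4 Results for Specific Architectures

By the *sample complexity* of a learner we mean the least $n$ at which its expected excess cost is at most $\varepsilon$ on every realizable instance. Assume $T\le\sqrt N/(64K)$, so that $d\ge\frac12\ln N$. This permits a number of calls exponential in the description length $\ln N$ of a rule.

### 4.1 Small Sensor Sets

With few sensors, [13] uses the exhaustive DAG.

**Corollary 4.1.** *There is an absolute constant $c_0>0$ such that, on the exhaustive DAG with $M\ge3$ and $\varepsilon\le c_0M^{-7}$, the sample complexities satisfy the following bounds.*

| Learner | Sample complexity |
|---|---|
| Joint ERM | $O\big(2^M\ln N/\varepsilon^2\big)$ |
| Graph Reduce | $O\big((M!)^2\ln N/\varepsilon^2\big)$ |
| Every $T$-call reduction | $\Omega\big(M^{-12}(M!)^2\ln N/\varepsilon^2\big)$ |

*Proof.* The first row is Lemma 2.1. The nodes that lack $j$ sensors have $K_v\le2^j$ and $\sum P_v=M!/j!$. Theorem 2.2 therefore gives excess cost at most

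$$\sqrt8\,\big(e^{\sqrt2}-1\big)M!\sqrt{\ln N/n}\le9\,M!\sqrt{\ln N/n}.$$

For the last row, use Theorem 3.1 with $P=(M-1)!$ and $\ell\le2M^2$. ∎

The implementation in [13] splits each CSL problem further with a filter tree [2], a knockout tournament among the actions with one binary classifier per match. Fix such a tournament at each node, with the winning child meeting "stop" in the final. Give each match its own class of at most $N$ classifiers and its own oracle. Realizability now means that the classes contain classifiers under which every match is won by a contestant of least conditional Bayes cost.

**Corollary 4.2.** *In this model, the lower bound of Corollary 4.1 holds for $T\le\sqrt N/(64MK)$. Training the matches from the leaves to the root by exact ERM has sample complexity $O(M^3(M!)^2\ln N/\varepsilon^2)$.*

*Proof.* For the upper bound, repeat the proof of Theorem 2.2 with matches as decision nodes. There are at most $M$ matches at $v$. Each is reached by $P_v$ paths, and its cost depends on at most $MK_v$ classifiers.

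For the lower bound, it suffices to show that every match at $v$ can be decided correctly by a function of $h_v$. Section 3.2 then applies to each of the at most $MK$ matches. The claim is clear at the root, and at $q$, whose only child is $t$.

At any other decision node $v$, rank each child $w$ by the expected score of $h$ started at $w$, given that $v$ does not see the type. By Lemma 3.2, (2) and (5), this value is within $\frac14$ of $\psi_w$. Since $\psi$ takes values in $\frac12\mathbb Z$, ties can be broken so that the ranking is consistent with $\psi$. Let $h_v$ win all its matches, and decide the others by the ranking.

This is correct when $v$ does not see the type. When $v$ sees an $A$ type, all children have value $0$. When it sees a $B$ type, the children other than $h_v$ have values equal to a common positive multiple of $\psi$. It is therefore correct in these cases too. ∎

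### 4.2 Large Sensor Sets

With many sensors, [13] selects $b$ subsets and uses the DAG of their unions. Suppose $b\ge3$ and each subset has a sensor that belongs to no other. Then $P=(b-1)!$. Coloring a union by its cardinality, its number of subsets, and the sum of their indices modulo $b$ gives $\ell\le(M+1)b(b+1)$. For inverse-polynomially small $\varepsilon$, reductions thus need $(b!)^2\ln N/\varepsilon^2$ examples, up to a polynomial in $M$. Joint ERM needs $O(2^b\ln N/\varepsilon^2)$.

Narrow architectures show a larger gap. Take the root and the nodes

$$\{1,\dots,2j-2\}\cup\{2j-2+i\},\qquad 1\le j\le H,\quad i\in\{1,2\},$$

with $H\ge3$. This DAG has width two, $K=2H+1$ and $P=2^{H-2}$. For $\varepsilon$ below a constant times $K^{-5}$, every $T$-call reduction needs $\Omega(2^KK^{-5}\ln N/\varepsilon^2)$ examples, while joint ERM needs $O(K\ln N/\varepsilon^2)$. Taking $N=2^K$ and $\varepsilon$ of order $K^{-5}$ gives a problem learnable from polynomially many examples, on which every reduction needs exponentially many examples or exponentially many calls.

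**Scope:** These are worst-case bounds, and the hard instances use weak constant classifiers and unstructured classes. The lower bound does not cover learners that exploit the internal form of the rules, such as gradient methods for a known parametrization, or that optimize over several classes jointly. We do not know whether joint optimization over a bounded number of nodes removes the dependence on paths.
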